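# Minimax and adaptive estimation in the supremum norm for semiparametric mixtures of regressions with unequal smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a two-component mixture of regressions in which one component is known up to a scale function $\sigma$, while the other has weight $p$ and is symmetric about a location function $\mu$. The available sup-norm theory requires $p$, $\sigma$, $\mu$, the design density and the unknown error density to share one Hölder exponent in the covariate. We impose no smoothness on the two densities and determine the minimax rate for each of the three functions separately. The location is estimable at its own regression rate even if $p$ and $\sigma$ are merely measurable. In dimension $d$, an $\alpha$-smooth proportion or scale is estimable at the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ if and only if the smoothness $\beta$ of the location is at least $d\alpha/(2\alpha+d)$. Below this threshold we find the rate up to constants if $\beta\le1$, which covers all cases with $d\le2$, and the exact exponent otherwise. A single estimator adapts to both exponents at and above the threshold. Below it adaptation is impossible, and the same estimator pays the smallest possible price.

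**Keywords and phrases:** adaptive estimation, minimax lower bound, rough design, semiparametric mixture, uniform rates of convergence.

## 1. Introduction

Finite mixtures of regressions describe a response whose dependence on a covariate differs between unobserved groups. Parametric versions go back at least to Quandt and Ramsey (1978). Huang et al. (2013) let the parameters of a Gaussian mixture vary nonparametrically with the covariate, and Xiang et al. (2019) survey further extensions.

Another line of work replaces parametric error laws by symmetry. Bordes et al. (2006) treated a mixture with one known and one symmetric component, and Bordes et al. (2013) its linear regression version. Fourier contrasts were developed by Butucea and Vandekerkhove (2014) and localized in the covariate by Butucea et al. (2017).

The closest work is Werner, Holzmann and Vandekerkhove (2020), whose Theorems 5.1 and 6.1 are, to our knowledge, the best results for the model studied here. They estimate the proportion $p$, scale $\sigma$ and location $\mu$ adaptively at the sup-norm rate
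$$r_n(\alpha)=(\log n/n)^{\alpha/(2\alpha+d)}.$$
They assume that these three functions, the design density $\ell$ and the error density $x\mapsto f_x$ are all $\alpha$-Hölder, so the roughest of five objects dictates the rate for every parameter. Their bound holds in probability, away from the boundary, for a fixed family $(f_x)$, and under either $p>1/2$ or a tail condition on characteristic functions.

In this paper $\ell$ and $x\mapsto f_x$ need not be continuous. Our bounds hold in expectation, up to the boundary and uniformly in $(f_x)$, without $p>1/2$ or the tail condition. We prove the following.

1. A $\beta$-Hölder location is estimable at the rate $r_n(\beta)$ with no smoothness of $p$ or $\sigma$.
2. An $\alpha$-Hölder proportion is estimable at the rate $r_n(\alpha)$, with no smoothness of $\sigma$, exactly when $\beta\ge d\alpha/(2\alpha+d)$. The same holds with $p$ and $\sigma$ interchanged. Below the threshold we determine the minimax exponent in every dimension.
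3. The rates in 1 and 2 are attained adaptively at and above the threshold. Below it, the best exponent available to an adaptive estimator is $\beta/d$.

For example, let $d=1$, $\alpha=2$ and $\beta=1/2$. The earlier theorem gives at best $(\log n/n)^{1/4}$ for $p$, whereas we obtain the optimal $(\log n/n)^{2/5}$.

Several ideas come from other problems. Close pairs of design points were used for variance estimation by Robins et al. (2008) and Shen et al. (2020). Our threshold, and our exponent for $\beta\le1$, have the form found for heterogeneous treatment effects by Gao and Han (2020) and Kennedy et al. (2024). See Liu and Neykov (2026) for global rates and Hou and Li (2026) for rough designs in that problem, and Kotekal and Kundu (2023) for a failure of adaptation in heteroskedasticity testing. Combining a close pair with interpolation on a coarser cell is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). The former also introduced the device of encoding interpolation polynomials in a random design density, which we use for the lower bound when $\beta>1$.

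Those results do not cover mixtures, where the group label is hidden and $\mu$ enters nonlinearly. The new ingredients here are scalar moment equations that decouple the three parameters, a product score that removes the effect of $\mu$ without estimating $f_x$, and least favourable families that preserve the symmetry of $f_x$.

Section 2 introduces the model, Section 3 the identifying equations and Section 4 the estimators. Sections 5 and 6 state the minimax and adaptive results. Section 7 gives a general theorem on local polynomial Z-estimators. Sections 8–10 contain the proofs.

## 2. The two-component mixture and its parameter classes

We observe $n$ independent copies of $(X,Y)$. The covariate has density $\ell$ on $I=[0,1]^d$, and given $X=x$ the response has density
$$\frac{1-p(x)}{\sigma(x)}\,\bar f\Big(\frac{y}{\sigma(x)}\Big)+p(x)f_x\big(y-\mu(x)\big).\tag{2.1}$$
Both $\bar f$ and $f_x$ are even densities. The first is known, and the second is unknown and jointly measurable. We write $\varphi_f$ for the characteristic function of $f$ and $\mathbb E_x$ for expectation given $X=x$.

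**Assumption 1.**

- **(M1)** Each $\theta\in\{p,\sigma,\mu,\ell\}$ is measurable with values in a given interval $[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$, $p_+<1$ and $\ell_-<1<\ell_+$.
- **(M2)** For a given $\kappa\in(0,1)$, we have $\varphi_{f_x}(t)\ge\kappa$ for all $x\in I$ and $0\le t\le2\pi/\mu_-$.
- **(M3)** $\int y^2\bar f(y)\,dy=1$.
- **(M4)** For a given $V>0$, we have $\int y^2f_x(y)\,dy\le V$ for all $x\in I$.

Negative locations are covered by replacing $Y$ with $-Y$. We put $\tilde U_\theta=[\theta_-/2,2\theta_+]$.

Fix $L>0$ and $0<a<b<\infty$, and let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. A function on $I$ belongs to $\mathcal H(\alpha)$ if its derivatives of orders $1,\dots,\lfloor\alpha\rfloor$ are bounded by $L$ and those of order $\lfloor\alpha\rfloor$ are $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $L$. Among the parameters $\gamma=(p,\sigma,\mu,(f_x),\ell)$ satisfying Assumption 1, define for $\alpha,\beta\in[a,b]$
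$$\Gamma_\mu(\beta)=\{\gamma:\mu\in\mathcal H(\beta)\},\qquad\Gamma_\theta(\alpha,\beta)=\{\gamma\in\Gamma_\mu(\beta):\theta\in\mathcal H(\alpha)\},\quad\theta\in\{p,\sigma\}.$$

Throughout, $n$ is sufficiently large and $\|\cdot\|_\infty$ is the supremum over all of $I$. Positive constants $c,C$ may change from line to line. They depend on $d,a,b,L,\bar f$, the constants in Assumption 1 and fixed tuning constants, but not on $n$ or $\gamma$.

## 3. Identifiability

The first component of (2.1) is symmetric about zero, so
$$\mathbb E_x\sin(tY)=p(x)\,\varphi_{f_x}(t)\sin\big(t\mu(x)\big).\tag{3.1}$$
By (M2), the first positive zero of this function is $\pi/\mu(x)$, whatever $p$, $\sigma$ and $f_x$ may be. This frequency also appears in the identifiability proof of Werner et al. (2020). We use it directly for estimation, through the score
$$\psi_\mu(y;z)=\sin(\pi y/z).$$

Next let $H_t(y,m)=\sin(t(m-y))/\sin(tm)$. Symmetry of both components gives
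$$\mathbb E_xY=p(x)\mu(x),\qquad\mathbb E_xH_t\big(Y,\mu(x)\big)=\big(1-p(x)\big)\varphi_{\bar f}\big(t\sigma(x)\big).\tag{3.2}$$
The second identity is equation (4.2) of Werner et al. (2020). Using it at two frequencies eliminates $p$.

Put $\Phi(z)=\varphi_{\bar f}(2t_0z)/\varphi_{\bar f}(t_0z)$. By (M3), $\Phi'(z)=-3t_0^2z+o(t_0^2)$ uniformly on $\tilde U_\sigma$ as $t_0\to0$. Fix $0<t_0\le\pi/(8\mu_+)$ so small that $\Phi'(z)<0$ and $\varphi_{\bar f}(t_0z)\ge1/2$ on $\tilde U_\sigma$, and set
$$\psi_p(y;z,m)=z-y/m,\qquad\psi_\sigma(y;z,m)=H_{2t_0}(y,m)-\Phi(z)H_{t_0}(y,m).$$

**Proposition 3.1 (Score property).** *Under Assumption 1, the following identities hold with weights $w_\theta(x,z)\in[c,C]$.*

*(i) $\mathbb E_x\psi_\mu(Y;z)=w_\mu(x,z)(z-\mu(x))$ for $z\in\tilde U_\mu$ with $z\ge\frac59\mu(x)$.*

*(ii) $\mathbb E_x\psi_\theta(Y;z,\mu(x))=w_\theta(x,z)(z-\theta(x))$ for $\theta\in\{p,\sigma\}$ and $z\in\tilde U_\theta$.*

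*Condition (M4) is needed only for $\theta=p$.*

The rough quantities affect the weights, but not the position of the zeros.

## 4. Estimation methodology

### 4.1. A local polynomial fit

One procedure serves for all three functions. Its input consists of sites $x_j\in I$, random scores $\Psi_j:\tilde U_\theta\to\mathbb R$, a nominal sample size $N$, and a function $\underline\theta$ on $I$, called the floor.

Let $h_0$ be the largest power of $1/2$ not exceeding $1/\log n$. The bandwidths are the powers $h$ of $1/2$ with $h\le h_0$ and $Nh^d\ge\log^3n$. Put
$$v(h)=\big(\log n/(Nh^d)\big)^{1/2}.$$

Partition $I$ into dyadic cubes $Q$ of side $h$. Let $\mathbf m_Q$ be the vector of monomials of degree at most $b$ in the coordinates that map $Q$ onto the unit cube. A polynomial $P=\mathbf c^\top\mathbf m_Q$ is *admissible* if its coefficients lie in $n^{-1}\mathbb Z$, and $P(x)\in\tilde U_\theta$ and $P(x)\ge\underline\theta(x)$ on $Q$. With $[\cdot]_T$ denoting truncation to $[-T,T]$, define
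$$Z_Q(P)=\frac1{Nh^d}\sum_{x_j\in Q}\mathbf m_Q(x_j)\big[\Psi_j(P(x_j))\big]_{1/v(h)}.$$
On $Q$, let $\hat\theta_h$ be an admissible polynomial minimizing $\|Z_Q(P)\|$, or the constant $\theta_-$ if there is none. Following Lepskii (1992), the output is $\hat\theta=\hat\theta_{\hat h}$, where
$$\hat h=\max\big\{h:\|\hat\theta_h-\hat\theta_{h'}\|_\infty\le C_{\rm Lep}\,v(h')\text{ for all }h'\le h\big\}.\tag{4.1}$$

### 4.2. The location

We use the first half of the sample. On each dyadic cube $Q$ of side $h_0$, let $\tilde m_Q$ be the largest point $m$ of the grid $\{2\mu_+(7/8)^k:k\ge0\}\cap\tilde U_\mu$ with $\sum_{X_i\in Q}\psi_\mu(Y_i;m)\le0$. If there is none, let $\tilde m_Q=\mu_-$. Set $\underline\mu=\frac34\tilde m_Q$ on $Q$. This floor excludes the later zeros of (3.1).

The estimator $\hat\mu$ is the output of Section 4.1 with sites $X_i$, scores $\psi_\mu(Y_i;\cdot)$, $N=n$ and floor $\underline\mu$.

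### 4.3. The proportion and the scale

Inserting $\hat\mu$ into $\psi_\theta$ would leave an error of order $r_n(\beta)$. A Newton correction requires the slope of $z\mapsto\mathbb E_x\psi_\mu(Y;z)$, which is an arbitrarily rough function of $x$. We avoid dividing by this slope and multiply by unbiased one-observation estimates of it instead.

Let $J$ be the dimension of the polynomials of degree at most $b$. Choose small disjoint closed cubes $E_1,\dots,E_J\subset(0,1)^d$ around the points of a unisolvent set. By continuity, they can be chosen so that the Lagrange polynomials for any nodes $e_j\in E_j$ exist and are uniformly bounded on $[0,1]^d$, together with their gradients.

Partition $I$ into dyadic *cells* of side $h_1$, where $1\le nh_1^d<2^d$, and place scaled copies of $E_1,\dots,E_J$ in each cell. Let $1/\rho$ be a positive integer, and split the copy of $E_1$ into $\rho^{-d}$ equal cubes. A cell is *complete* if the second half of the sample has two covariates in one of these cubes and a covariate in each copy of $E_2,\dots,E_J$. This is essentially the two-scale geometry of Aronow and Lopatto (2026) and Dobriban et al. (2026).

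In a complete cell, select such observations by a rule depending only on the covariates. Label the close pair $0,1$ and the others $2,\dots,J$. Let $\Lambda_1,\dots,\Lambda_J$ be the Lagrange polynomials for $X_1,\dots,X_J$, and put
$$m_j=\hat\mu(X_j),\qquad A_j=\psi_\mu(Y_j;m_j),\qquad B_j=\partial_z\psi_\mu(Y_j;m_j).$$
The cell contributes the site $X_0$ and the score
$$\Psi(z)=\psi_\theta(Y_0;z,m_0)\prod_{j=1}^JB_j-\partial_m\psi_\theta(Y_0;z,m_0)\sum_{j=1}^J\Lambda_j(X_0)\,A_j\prod_{1\le k\le J,\ k\ne j}B_k.\tag{4.2}$$
For $\theta\in\{p,\sigma\}$, the estimator $\hat\theta^{(\rho)}$ is the output of Section 4.1 with these sites and scores, $N=n\rho^d$ and floor $\theta_-/2$.

## 5. Optimal rates of convergence in the supremum norm

Write $\mathcal R_n(\theta,\Gamma)=\inf_{\tilde\theta}\sup_{\gamma\in\Gamma}\mathbb E_\gamma\|\tilde\theta-\theta\|_\infty$, with the infimum over all estimators. Define
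$$\beta_*(\alpha)=\frac{d\alpha}{2\alpha+d},\qquad R_n(\alpha,\beta)=\begin{cases}(\log n/n^{2})^{1/(2+d/\alpha+d/\beta)},&\beta\le1,\\[3pt](\log n/n^{1+\beta})^{1/(2+d/\alpha+d)},&\beta>1.\end{cases}$$

**Theorem 5.1 (Main result: Minimax rates).** *Fix $\alpha,\beta\in[a,b]$ and $\theta\in\{p,\sigma\}$. For the lower bounds, assume that $\bar f$ is a Schwartz function, for instance the normal density.*

*(i) $\mathcal R_n(\mu,\Gamma_\mu(\beta))\asymp r_n(\beta)$.*

*(ii) If $\beta\ge\beta_*(\alpha)$, then $\mathcal R_n(\theta,\Gamma_\theta(\alpha,\beta))\asymp r_n(\alpha)$.*

*(iii) If $\beta<\beta_*(\alpha)$ and $\beta\le1$, then $\mathcal R_n(\theta,\Gamma_\theta(\alpha,\beta))\asymp R_n(\alpha,\beta)$.*

*(iv) If $1<\beta<\beta_*(\alpha)$, then*
$$n^{-o(1)}R_n(\alpha,\beta)\le\mathcal R_n(\theta,\Gamma_\theta(\alpha,\beta))\le CR_n(\alpha,\beta).$$

*The upper bounds are attained by $\hat\mu$ and by $\hat\theta^{(\rho)}$ with a suitable $\rho$. The lower bounds in (ii)–(iv) remain valid if the other of the two functions $p,\sigma$ is a known constant.*

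In (iii) and (iv), $R_n(\alpha,\beta)$ exceeds the regression rate $r_n(\alpha)$ of Stone (1982) by a power of $n$. Hence the threshold is exact. Since $\beta_*(\alpha)<d/2$, case (ii) applies whenever $\beta\ge d/2$, and case (iv) is empty for $d\le2$. We do not determine the factor $n^{o(1)}$ in (iv).

**Remark 1.** The threshold is not caused by the design. Section 10.2 proves the lower bound $c(\log n/n^2)^{1/(2+d/\alpha+d/\beta)}$ for every $\beta<\beta_*(\alpha)$ with $\ell\equiv1$. The lower bounds below the threshold do use the roughness of $x\mapsto f_x$.

## 6. Adaptive estimation

The estimators $\hat\mu$ and $\hat\theta^{(1)}$ do not depend on $\alpha$ or $\beta$.

**Theorem 6.1 (Main result: Adaptive rates).** *Let $C_{\rm Lep}$ be sufficiently large. Uniformly in $\alpha,\beta\in[a,b]$, the following bounds hold with probability at least $1-1/n$, and also in expectation:*
$$\|\hat\mu-\mu\|_\infty\le Cr_n(\beta)\qquad\text{for }\gamma\in\Gamma_\mu(\beta),$$
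$$\|\hat\theta^{(1)}-\theta\|_\infty\le C\big(r_n(\alpha)+n^{-\beta/d}\big)\qquad\text{for }\gamma\in\Gamma_\theta(\alpha,\beta),\ \theta\in\{p,\sigma\}.$$

We have $n^{-\beta/d}\le r_n(\alpha)$ when $\beta\ge\beta_*(\alpha)$, so adaptation is free throughout cases (i) and (ii). Below the threshold, $n^{-\beta/d}$ exceeds $R_n(\alpha,\beta)$ by a power of $n$. This loss is unavoidable.

**Theorem 6.2 (Price of adaptation).** *Let $\bar f$ be a Schwartz function, $\theta\in\{p,\sigma\}$, $a\le\beta<\beta_*(b)$ and $1/n\le\delta_n\le1/16$. Suppose that, for some $A>0$ and all large $n$,*
$$\sup_{\alpha\in[a,b]}\ \sup_{\gamma\in\Gamma_\theta(\alpha,b)}\mathbb P_\gamma\big(\|\tilde\theta_n-\theta\|_\infty>Ar_n(\alpha)\big)\le\delta_n.$$
*Then there is $c=c(A,\beta)>0$ such that, for all large $n$ and every $\alpha\in[a,b]$,*
$$\sup_{\gamma\in\Gamma_\theta(\alpha,\beta)}\mathbb E_\gamma\|\tilde\theta_n-\theta\|_\infty\ge c\Big(\frac{\log(1/\delta_n)}{n\log n}\Big)^{\beta/d}.$$

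The estimator $\hat\theta^{(1)}$ satisfies the hypothesis with $\delta_n=1/n$, for which the lower bound is $cn^{-\beta/d}$. Even adaptation at a fixed confidence level forces the exponent $\beta/d$.

For a common smoothness exponent, the moment bound (M4) can be dropped.

**Corollary 6.3.** *Assume only (M1)–(M3). The bound for $\hat\mu$ in Theorem 6.1 remains valid. Moreover, there are estimators of $p$ and $\sigma$, not depending on $\alpha\in[a,b]$, whose sup-norm risk is at most $Cr_n(\alpha)$ whenever $p,\sigma,\mu\in\mathcal H(\alpha)$.*

The assumptions of Werner et al. (2020) make $\varphi_{f_x}(t)$ positive and jointly continuous in $(x,t)$, and therefore imply our (M2). Thus, on $I=[0,1]^d$, Corollary 6.3 already gives the rates of their Theorems 5.1 and 6.1 under weaker conditions.

## 7. Local polynomial Z-estimators with rough weights

Consider the procedure of Section 4.1 with deterministic sites and independent scores. Let $\theta\in\mathcal H(\alpha)$ take values in $[\theta_-,\theta_+]$.

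**Assumption 2.** There are constants $c_0,C_0>0$ with $n^{c_0}\le N\le n$, and a number $0\le\Delta\le n^{-c_0}$, such that the following hold.

- **(A1)** Every dyadic cube $Q$ with $N|Q|\ge\log^2n$ contains between $c_0N|Q|$ and $C_0N|Q|$ sites.
- **(A2)** $\mathbb E\Psi_j(z)^2\le C_0$ for all $j$ and $z\in\tilde U_\theta$.
- **(A3)** $\underline\theta\le\frac78\theta$ on $I$. For $z\in\tilde U_\theta$ with $z\ge\underline\theta(x_j)$ there is $w_j(z)\in[c_0,C_0]$ such that
$$\big|\mathbb E\Psi_j(z)-w_j(z)\big(z-\theta(x_j)\big)\big|\le\Delta.$$

**Theorem 7.1 (General rate of convergence).** *Assume (A1) and (A2), and let $C_{\rm Lep}$ be sufficiently large. With probability at least $1-n^{-2}$, simultaneously for all floors satisfying (A3),*
$$\|\hat\theta-\theta\|_\infty\le C\big\{(\log n/N)^{\alpha/(2\alpha+d)}+\Delta\big\}.$$
*The constants may depend on $c_0,C_0$, and are uniform in $\alpha\in[a,b]$.*

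In particular, the floor may be computed from the same data as the scores.

## References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bordes, L., C. Delmas, and P. Vandekerkhove (2006). Semiparametric estimation of a two-component mixture model where one component is known. *Scandinavian Journal of Statistics 33*, 733–752.

Bordes, L., I. Kojadinovic, and P. Vandekerkhove (2013). Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. *Electronic Journal of Statistics 7*, 2603–2644.

Butucea, C., R. Ngueyep Tzoumpe, and P. Vandekerkhove (2017). Semiparametric topographical mixture models with symmetric errors. *Bernoulli 23*, 825–862.

Butucea, C. and P. Vandekerkhove (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics 41*, 227–239.

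Dobriban, E., R. Mukherjee, J. M. Robins, and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Gao, Z. and Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huang, M., R. Li, and S. Wang (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association 108*, 929–941.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics 52*. arXiv:2203.00837.

Kotekal, S. and S. Kundu (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

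Lepskii, O. (1992). Asymptotically minimax adaptive estimation. I. *Theory of Probability and Its Applications 36*, 682–697.

Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Quandt, R. E. and J. B. Ramsey (1978). Estimating mixtures of normal distributions and switching regressions. *Journal of the American Statistical Association 73*, 730–738.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics 48*. arXiv:1902.10822.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

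Werner, H., H. Holzmann, and P. Vandekerkhove (2020). Adaptive estimation in the supremum norm for semiparametric mixtures of regressions. *Electronic Journal of Statistics 14*, 1816–1871.

Xiang, S., W. Yao, and G. Yang (2019). An overview of semiparametric extensions of finite mixture models. *Statistical Science 34*, 391–404.

## 8. Proofs for Sections 3 and 7

*Proof of Proposition 3.1.* Put $u=1-\mu(x)/z$. By (3.1),
$$\mathbb E_x\psi_\mu(Y;z)=p(x)\varphi_{f_x}(\pi/z)\sin(\pi u).$$
Here $u\in[-4/5,\,1-\mu_-/(2\mu_+)]$, a compact subset of $(-1,1)$ on which $\sin(\pi u)/u\in[c,\pi]$. Together with (M2), this gives (i).

By (3.2), the two expectations in (ii) equal
$$z-p(x)\qquad\text{and}\qquad\big(1-p(x)\big)\varphi_{\bar f}\big(t_0\sigma(x)\big)\big\{\Phi(\sigma(x))-\Phi(z)\big\}.$$
The choice of $t_0$ and the mean value theorem complete the proof. □

*Proof of Theorem 7.1. Step 1: Deviations.* Let $\bar Z_Q(P)$ be $Z_Q(P)$ with each truncated score replaced by the expectation of the untruncated score. Write $v=v(h)$.

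By (A2), truncation changes each expectation by at most $C_0v$. Each coordinate of $Z_Q(P)$ is a sum of independent terms bounded by $v/\log n$. By (A1) and (A2), its variance is at most $Cv^2/\log n$. Bernstein's inequality bounds the probability of a deviation larger than $tv$ from the mean by $2n^{-ct}$, for $t\ge1$.

Polynomials with values in $\tilde U_\theta$ on $Q$ have bounded coefficients. So there are at most $n^C$ relevant pairs $(Q,P)$, counting all bandwidths and all floors. With probability at least $1-n^{-2}$, all of them satisfy
$$\|Z_Q(P)-\bar Z_Q(P)\|\le Cv(h).\tag{8.1}$$
We work on this event.

*Step 2: A fixed bandwidth.* Let $P^\circ$ be the Taylor polynomial of $\theta$ at the centre of $Q$, with its coefficients rounded to $n^{-1}\mathbb Z$. Then $|P^\circ-\theta|\le C(h^\alpha+1/n)=o(1)$ on $Q$, so $P^\circ$ is admissible. Put $\epsilon=h^\alpha+\Delta+v(h)$, and note that $1/n\le v(h)$.

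By (A3), $\|\bar Z_Q(P^\circ)\|\le C\epsilon$. By (8.1), the minimizer $\hat P$ therefore satisfies $\|\bar Z_Q(\hat P)\|\le C\epsilon$. Write $G=\hat P-P^\circ=\mathbf c^\top\mathbf m_Q$. Conditions (A1) and (A3) give
$$\mathbf c^\top\bar Z_Q(\hat P)\ge\frac{c_0}{Nh^d}\sum_{x_j\in Q}G(x_j)^2-C\|\mathbf c\|\epsilon.$$

By equivalence of norms on polynomials, $\sup_Q|G|\asymp\|\mathbf c\|$ and $\sup_Q\|\nabla G\|\le C\|\mathbf c\|/h$. Hence $|G|\ge c\|\mathbf c\|$ on a dyadic subcube of volume at least $ch^d$. Condition (A1) applies to this subcube because $Nh^d\ge\log^3n$. It follows that $c\|\mathbf c\|^2\le C\|\mathbf c\|\epsilon$, and so
$$\|\hat\theta_h-\theta\|_\infty\le C_1\big(h^\alpha+\Delta+v(h)\big)\quad\text{for all bandwidths }h.\tag{8.2}$$

*Step 3: Selection.* Let $h_*$ be the largest bandwidth with $h^\alpha+\Delta\le v(h)$. This inequality holds at the smallest bandwidth, where $v(h)\asymp1/\log n$, and it fails at $h_0$.

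For $h\le h_*$, the bound in (8.2) is at most $2C_1v(h)$. If $C_{\rm Lep}\ge4C_1$, then $\hat h\ge h_*$, and (4.1) gives
$$\|\hat\theta-\theta\|_\infty\le(C_{\rm Lep}+2C_1)v(h_*).$$
Finally, $v(2h_*)<(2h_*)^\alpha+\Delta$. So either $v(2h_*)\le2\Delta$, or $v(2h_*)\le2(2h_*)^\alpha$. In the second case $h_*\ge c(\log n/N)^{1/(2\alpha+d)}$. Both cases give the claim. □

## 9. Proofs of the upper bounds

### 9.1. Main lemmas

**Lemma 9.1.** *Under (M1)–(M3) and $\mu\in\mathcal H(\beta)$, we have $\|\hat\mu-\mu\|_\infty\le Cr_n(\beta)$ with probability at least $1-3n^{-2}$.*

*Proof.* By Chernoff's inequality and a union bound, (A1) holds with $N=n$ outside an event of probability $Cne^{-c\log^2n}\le n^{-2}$. Condition on such a design. The scores are bounded, so (A2) holds.

Let $Q$ have side $h_0$, and let $\mu_Q$ be the value of $\mu$ at its centre. The oscillation of $\mu$ on $Q$ tends to zero uniformly. By Proposition 3.1, for $x\in Q$ the mean $\mathbb E_x\psi_\mu(Y;m)$ is at least $c$ at all grid points $m\ge\frac98\mu_Q$. It is at most $-c$ on $[\frac34\mu_Q,\frac67\mu_Q]$, and this interval contains a grid point.

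Hoeffding's inequality now shows that $\frac34\mu_Q\le\tilde m_Q\le\frac98\mu_Q$ for all $Q$, with probability at least $1-n^{-2}$. Then $\frac59\mu\le\underline\mu\le\frac78\mu$ on $I$. Proposition 3.1 gives (A3) with $\Delta=0$, and Theorem 7.1 applies. □

**Lemma 9.2.** *With probability at least $1-n^{-2}$, the sites of the complete cells satisfy (A1) with $N=n\rho^d$.*

*Proof.* First let the sample size be Poisson with mean $n/4$ or $n$. Then disjoint regions are independent. Each of the $\rho^{-d}$ small cubes in a cell contains at least two points with probability of order $\rho^{2d}$. Each copy of $E_j$, $j\ge2$, is occupied with probability at least $c$. So the cells are complete independently, with probabilities of order $\rho^d$.

A dyadic cube with $N|Q|\ge\log^2n$ is a union of a number of cells of order $n|Q|$. Chernoff's inequality and a union bound give (A1) for both Poisson samples, outside an event of probability $Cne^{-c\log^2n}$. Completeness is preserved when points are added, and the actual half sample can be coupled to lie between the two Poisson samples with probability $1-O(e^{-cn})$. □

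**Lemma 9.3.** *Condition on the first half of the sample and on all covariates, and suppose that $\|\hat\mu-\mu\|_\infty\le Cr_n(\beta)$. Then the scores (4.2) are independent and satisfy (A2) and (A3) with*
$$\Delta=C\big(n^{-\beta/d}\rho^{\beta\wedge1}+r_n(\beta)^2\big).$$

*Proof.* Different cells use different observations. Each term of (4.2) is a product of independent factors with bounded second moments, by (M3) and (M4). This gives independence and (A2).

Put $\delta_j=m_j-\mu(X_j)$ and $g_x(z)=\mathbb E_x\psi_\mu(Y;z)$. The second moment bounds give $|g_x''|\le C$ on $\tilde U_\mu$. By (3.1),
$$g_x(\mu(x))=0,\qquad g_x'(\mu(x))=\frac{\pi p(x)}{\mu(x)}\,\varphi_{f_x}\Big(\frac{\pi}{\mu(x)}\Big)\in[c,C].$$
Consequently $\bar B_j:=\mathbb EB_j\in[c,C]$ and $\mathbb EA_j=\bar B_j\delta_j+O(\delta_j^2)$.

Likewise, let $e_0=\mathbb E\,\partial_m\psi_\theta(Y_0;z,m_0)$, which is bounded. Taylor's formula in $m$ and Proposition 3.1 give
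$$\mathbb E\psi_\theta(Y_0;z,m_0)=w_\theta(X_0,z)\big(z-\theta(X_0)\big)+e_0\delta_0+O(\delta_0^2).$$
Substituting in (4.2) yields
$$\mathbb E\Psi(z)=\Big(\prod_{j=1}^J\bar B_j\Big)\Big\{w_\theta(X_0,z)\big(z-\theta(X_0)\big)+e_0\Big(\delta_0-\sum_{j=1}^J\Lambda_j(X_0)\delta_j\Big)\Big\}+O\big(r_n(\beta)^2\big).$$

It remains to bound the interpolation error. On the cell, $\hat\mu$ is a single polynomial, which interpolation reproduces. Let $\varrho$ be the remainder of the Taylor expansion of $\mu$ at $X_1$, so that $|\varrho(x)|\le C\|x-X_1\|^\beta$. For $j\ge2$ we have $|\Lambda_j(X_0)|=|\Lambda_j(X_0)-\Lambda_j(X_1)|\le C\rho$. Thus
$$\Big|\delta_0-\sum_j\Lambda_j(X_0)\delta_j\Big|=\Big|\varrho(X_0)-\sum_{j\ge2}\Lambda_j(X_0)\varrho(X_j)\Big|\le C\big((\rho h_1)^\beta+\rho h_1^\beta\big).$$
Since $h_1\asymp n^{-1/d}$, the lemma follows. □

### 9.2. Proofs of Theorem 6.1, the upper bounds in Theorem 5.1, and Corollary 6.3

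Suppose that $n\rho^d\ge n^{c}$. Theorem 7.1 and Lemmas 9.1–9.3 show that, with probability at least $1-5n^{-2}$,
$$\|\hat\theta^{(\rho)}-\theta\|_\infty\le C\Big\{\Big(\frac{\log n}{n\rho^d}\Big)^{\frac{\alpha}{2\alpha+d}}+n^{-\beta/d}\rho^{\beta\wedge1}+r_n(\beta)^2\Big\}.\tag{9.1}$$
All estimators are bounded, so this bound and that of Lemma 9.1 also hold in expectation.

Take $\rho=1$. The number $\beta'=\beta\wedge\beta_*(\alpha)$ ranges over a compact subset of $(0,d/2)$, so $2\beta'/(2\beta'+d)-\beta'/d\ge c$. Hence
$$r_n(\beta)^2\le r_n(\beta')^2\le n^{-\beta'/d}\le r_n(\alpha)+n^{-\beta/d}.$$
This proves Theorem 6.1 and the upper bounds in Theorem 5.1(i) and (ii).

Now let $\beta<\beta_*(\alpha)$, that is, $d/\beta>2+d/\alpha$. The function
$$e(t)=\frac{1+t}{2+d/\alpha+td/\beta}$$
is strictly decreasing on $[0,\infty)$, and the polynomial exponent of $R_n=R_n(\alpha,\beta)$ is $e(\beta\vee1)$. Therefore
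$$\frac\beta d<e(\beta\vee1)\le e(1)<\min\Big\{\frac{\alpha}{2\alpha+d},\frac{2\beta}{2\beta+d}\Big\}.\tag{9.2}$$
By the first inequality we can choose $\rho\le1$ with $\rho^{\beta\wedge1}\asymp n^{\beta/d}R_n$. Then $n\rho^d\asymp R_n^{-(2+d/\alpha)}\log n$, and the first two terms of (9.1) are of order $R_n$. The third is smaller by (9.2). This proves the upper bounds in (iii) and (iv).

For Corollary 6.3, recall that Lemma 9.1 does not use (M4). Split the second half of the sample into two equal parts, and apply Section 4.1 with sites $X_i$, $N=n$ and floor $\theta_-/2$. On the first part use the scores $\psi_\sigma(Y_i;z,\hat\mu(X_i))$, and call the output $\check\sigma$. On the second use
$$z-1+H_{t_0}\big(Y_i,\hat\mu(X_i)\big)\big/\varphi_{\bar f}\big(t_0\check\sigma(X_i)\big).$$
These scores are bounded, and Lipschitz in the inserted estimates, uniformly in $Y_i$. By Proposition 3.1 and (3.2), they satisfy (A3) with $\Delta=Cr_n(\alpha)$ on the events where the preceding estimators attain this rate. Two applications of Theorem 7.1 finish the proof. □

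## 10. Proofs of the lower bounds

### 10.1. Preliminaries and the regression rates

Fix interior points $p_0,\sigma_0,\mu_0$ of the parameter intervals. Let $f_0$ be the density proportional to $(1+y^2/\varsigma^2)^{-3}$, with $\varsigma$ so small that (M2) and (M4) hold strictly. There is then $\epsilon_0\in(0,1/2)$ such that every even density with $|f-f_0|\le\epsilon_0f_0$ satisfies both conditions.

For functions of $y$, write $G=\mathcal O(s)$ if $|G^{(j)}|\le C_js f_0$ for every $j\ge0$. This relation is preserved by bounded shifts and by averaging. Both $f_0$ and every Schwartz function are $\mathcal O(1)$.

For small $s\ge0$, let $(p_s,\sigma_s)=(p_0e^s,\sigma_0)$ if $\theta=p$, and $(p_s,\sigma_s)=(p_0,\sigma_0e^s)$ if $\theta=\sigma$. Put
$$\bar F_s=\frac{1-p_s}{\sigma_s}\bar f\Big(\frac{\cdot}{\sigma_s}\Big),\qquad D_s=\bar F_s-\bar F_0=\mathcal O(s),\qquad F_*=\bar F_0+p_0f_0(\cdot-\mu_0).$$

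We need two operators. The first is the moving average $\mathcal A_mG(z)=(2m)^{-1}\int_{z-m}^{z+m}G$, which preserves evenness and integrals. For even $G$,
$$\text{the odd part of }z\mapsto G(m+z)\text{ is }m(\mathcal A_mG)'.\tag{10.1}$$

For the second, fix a large integer $k$. For a power series $T(w)=\sum_jT_jw^j$, put $T[s]G=\sum_{j<k}T_js^jG^{(j)}$. If $G=\mathcal O(1)$, then
$$\int T[s]G=T(0)\int G,\qquad T[s]\tilde T[s]G=(T\tilde T)[s]G+\mathcal O(s^k).$$
Even series preserve evenness. For even $G=\mathcal O(1)$ and bounded $v$, Taylor's formula shows that
$$\text{the odd part of }G(\cdot-sv)\text{ is }-s(T[s]G)'+\mathcal O(s^k),\quad\text{where }T(w)=\frac{\sinh(vw)}w.\tag{10.2}$$

Let $\phi$ be smooth and supported in $[-1,1]^d$, with $0\le\phi\le1=\phi(0)$. Given a height $r\le n^{-c}$, put $h=C_*r^{1/\alpha}$. Choose $M\asymp h^{-d}$ bumps $s_j=r\phi((\cdot-x_j)/h)$ with disjoint supports in $[1/4,3/4]^d$. Note that $\log M\ge c\log n$.

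A function whose derivatives of each order $0\le i\le b+1$ are bounded by $Crh^{-i}$ lies in $\mathcal H(\alpha)$ once $rh^{-\alpha}$ is small, and adding a constant does not affect this. Hence, for large $C_*$, we have $\theta_0e^{s}\in\mathcal H(\alpha)$ for every sum $s$ of distinct bumps.

We use the following testing bound (Tsybakov, 2009, Proposition 2.3 and the proof of Theorem 2.5). If $M\ge2$ and
$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\tfrac1{10}\log M\quad\text{for }j=1,\dots,M,\tag{10.3}$$
then every test between $\mathbb P_0,\dots,\mathbb P_M$ has maximal error probability at least a universal positive constant. If each $\mathbb P_j$ is a mixture of sampling laws with a common target function, and these targets are $cr$-separated, the minimax risk is at least $c'r$. We also use that two densities which exceed $cf_0$ and differ by $\mathcal O(s)$ have $\mathrm{KL}\le\chi^2\le Cs^2$.

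*Lower bounds in Theorem 5.1(i) and (ii).* Take $\ell=1$ and $f_x=f_0$. Compare $\theta\equiv\theta_0$ with $\theta=\theta_0e^{s_j}$, keeping the other two functions constant. The divergences are at most $Cnh^dr^2$, so (10.3) holds for $r=cr_n(\alpha)$ with small $c$. The same argument applies to $\mu$, with $\beta$ in place of $\alpha$. □

### 10.2. Uniform design: Theorem 5.1(iii) and Theorem 6.2

As in Shen et al. (2020) and Kennedy et al. (2024), a bump in the target is hidden by correlated oscillations of nuisance parameters. Here these are the location and the shape of the symmetric component.

Let $\beta\le\alpha$. In this subsection put $h_1=C_*r^{1/\beta}\le h$. Attach independent uniform signs $\xi_Q$ to the cubes of a grid of side $h_1$. Let $\chi_Q$ be scaled translates of a smooth function that equals one on $Q$ and is supported in the concentric cube of side $3h_1$. Let $s$ be a sum of distinct bumps.

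At a point $x$ with $s=s(x)>0$, let $\xi$ be the sign of the cube containing $x$. For a large constant $K$, put
$$\iota=\frac{\mu_0(p_s-p_0)}{p_0s},\qquad v=\iota+K\sum_Q\xi_Q\chi_Q(x).$$
With expectations taken over the signs, the even series
$$T_1(w)=\mathbb E\sinh(vw)/w,\qquad T_2(w)=\mathbb E[\xi\sinh(vw)]/w$$
have constant terms $\iota$ and $K$. Define
$$G=-(1/T_2)[s]\Big\{\frac{\mu_0}{p_0s}\mathcal A_{\mu_0}D_s+T_1[s]f_0\Big\}.\tag{10.4}$$
This function is even and $\mathcal O(1)$. Its integral vanishes because $\int D_s=p_0-p_s$. Also $|G|\le(C/K+C_Ks)f_0$, with $C$ independent of $K$. We fix $K$ so that $|G|\le\epsilon_0f_0/2$ for large $n$.

The *flat* conditional density at $x$ is
$$F^{\rm fl}=\bar F_0+p_0(f_0+\xi G)(\cdot-\mu_0-sv).$$
It has $\theta(x)=\theta_0$ and $\mu(x)=\mu_0p_s/p_0+Ks\sum_Q\xi_Q\chi_Q(x)$. The derivatives of $\mu-\mu_0$ of order $i$ are bounded by $Crh_1^{-i}$. Hence $\mu\in\mathcal H(\beta)$ if $C_*$ is chosen large, after $K$.

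Consider $B(z)=(\mathbb EF^{\rm fl}-\bar F_s)(\mu_0+z)$. By (10.1), (10.2) and (10.4), its odd part is
$$-\big\{\mu_0\mathcal A_{\mu_0}D_s+p_0s\,T_1[s]f_0+p_0s\,T_2[s]G\big\}'+\mathcal O(s^k)=\mathcal O(s^k).$$
Its even part $B_{\rm ev}$ has integral $p_s$ and equals $p_0f_0+\mathcal O(s)$. So the *raised* density
$$F^{\rm ra}=\bar F_s+(B_{\rm ev}+p_0\xi G)(\cdot-\mu_0)$$
also satisfies Assumption 1, with $\theta(x)=\theta_0e^s$ and $\mu(x)=\mu_0$. Where $s=0$, let both densities equal $F_*$. By construction,
$$F^{\rm fl}-F^{\rm ra}=\mathcal O(r)\ \text{ for all signs},\qquad\mathbb EF^{\rm fl}-\mathbb EF^{\rm ra}=\mathcal O(r^k).\tag{10.5}$$

**Lemma 10.1.** *Let $\ell=1$. Consider two laws of the sample, each averaged over the signs, which use $F^{\rm fl}$ and $F^{\rm ra}$ respectively on the support of one bump, and the same densities elsewhere. For sufficiently large $k$, their Kullback–Leibler divergence is at most $Cn^2r^{2+d/\alpha+d/\beta}+o(1)$.*

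*Proof.* Condition on the design. Call a design point isolated if no other lies within sup-distance $3h_1$. The signs that influence an isolated point influence no other point. Its response is therefore independent of all the others, and by (10.5) it contributes at most $Cr^{2k}$.

For the remaining responses, convexity of the divergence allows us to condition on the signs. Each of these points in the support of the bump then contributes at most $Cr^2$, and the others contribute nothing. The expected number of such points is at most $Cn^2h^dh_1^d$. The total is at most $Cn^2h^dh_1^dr^2+Cnr^{2k}$. □

*Lower bounds in Theorem 5.1(iii) and Remark 1.* Take $s=\sum_js_j$. Let $\mathbb P_0$ use the raised density everywhere, and let $\mathbb P_j$ switch to the flat density on the support of $s_j$. The targets are $\theta_0r$-separated. By Lemma 10.1, condition (10.3) holds for $r=c(\log n/n^2)^{1/(2+d/\alpha+d/\beta)}$ with small $c$. □

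*Proof of Theorem 6.2.* Put $r=c_1(\log(1/\delta_n)/(n\log n))^{\beta/d}$, and define $\alpha_n$ by $Ar_n(\alpha_n)=\theta_0r/4$. Then $\beta_*(\alpha_n)\to\beta$, so $\alpha_n\in(\beta,b)$ for large $n$.

Apply the construction with exponent $\alpha_n$ and a single bump. Its constants are uniform over exponents in $[a,b]$. The raised mixture $\mathbb P^{\rm ra}$ has constant location, so it is supported on $\Gamma_\theta(\alpha_n,b)$. The flat mixture $\mathbb P^{\rm fl}$ has constant $\theta$, so it is supported on $\Gamma_\theta(\alpha,\beta)$ for every $\alpha$.

Since $r^{2+d/\alpha_n}\le C_A\log n/n$, Lemma 10.1 gives, for small $c_1$,
$$\mathrm{KL}(\mathbb P^{\rm fl},\mathbb P^{\rm ra})\le C_A\,c_1^{d/\beta}\log(1/\delta_n)+o(1)\le\tfrac14\log(1/\delta_n).$$
The event $E=\{\|\tilde\theta_n-\theta_0\|_\infty\le\theta_0r/2\}$ has $\mathbb P^{\rm ra}(E)\le\delta_n$ by hypothesis. By data processing, the divergence is at least $\mathbb P^{\rm fl}(E)\log(1/\delta_n)-\log2$. As $\delta_n\le1/16$, we obtain $\mathbb P^{\rm fl}(E)\le1/2$. The risk under $\mathbb P^{\rm fl}$ is therefore at least $\theta_0r/4$. □

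### 10.3. Rough design: Theorem 5.1(iv)

The first lemma expresses a change of $\theta$ as a mixed derivative in a location parameter $u$ and a shape parameter $\lambda$.

**Lemma 10.2.** *For $\tau\in[0,1]$ and small $s\ge0$, $|u|$ and $|\lambda|$, there are probability densities $F^\tau=F^\tau_s(\cdot\,;u,\lambda)$ with the following properties.*

*(a) $\partial_\tau F^\tau=s\,\partial_u\partial_\lambda F^\tau$.*

*(b) All derivatives in $(u,\lambda)$ are $\mathcal O(1)$, and $F^\tau=F_*+\mathcal O(|u|+|\lambda|+s)$.*

*(c) $F^0-\bar F_0$ is symmetric about $\mu_0e^u$. Up to an error $\mathcal O(s^k)$, the function $F^1-\bar F_s$ is symmetric about $\mu_0e^up_0/p_s$.*

*Proof.* Write $\mu_u=\mu_0e^u$. For $\theta=\sigma$, let $G_u=-s^{-1}(\mathcal A_{\mu_u}D_s)(\cdot-\mu_u)$, with $G_u=0$ if $s=0$. This function has integral zero and is symmetric about $\mu_u$. Set
$$F^\tau=\bar F_0+p_0f_0(\cdot-\mu_u)+\lambda G_u+\tau s\,\partial_uG_u.$$
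Properties (a), (b) and the first part of (c) are immediate. Differentiating $sG_u(y)=-(2\mu_u)^{-1}\int_{y-2\mu_u}^yD_s$ gives $s\,\partial_uG_u=-sG_u-D_s(\cdot-2\mu_u)$. Hence
$$F^1-\bar F_s=p_0f_0(\cdot-\mu_u)+(\lambda-s)G_u-\{D_s+D_s(\cdot-2\mu_u)\},$$
which is symmetric about $\mu_u$.

For $\theta=p$, put $g=\bar f(\cdot/\sigma_0)/\sigma_0$, $\epsilon_u=\mu_u-\mu_{u-s}$ and $T(w)=w/\sinh w$. Let $g_u=T[\epsilon_u]\mathcal A_{\mu_{u-s}}g$, an even function with integral one. Set
$$N_u=\bar F_0+p_0g_u(\cdot-\mu_u),\qquad G_u=p_0(f_0-g_u)(\cdot-\mu_u),\qquad F^\tau=N_u+e^{-\lambda}G_{u-\tau s}.$$
Again (a), (b) and the first part of (c) are immediate. The function $G_{u-s}$ is symmetric about $\mu_{u-s}$. By (10.1) and (10.2), the odd part about $\mu_{u-s}$ of
$$N_u-\bar F_s=(p_s-p_0)g+p_0g_u(\cdot-\mu_u)$$
equals $\{(p_s-p_0)\mu_{u-s}-p_0\epsilon_u\}(\mathcal A_{\mu_{u-s}}g)'+\mathcal O(s^k)$. The coefficient in braces vanishes because $p_s\mu_{u-s}=p_0\mu_u$.

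In both cases $F^\tau$ has integral one, and it is positive by (b). □

The next lemma is a first-order version of the fixed-order interpolation estimate of Aronow and Lopatto (2026). We give a full proof.

Let $Q=[0,1)^d$, $Q^*=[-1,2]^d$ and $A_d=6\sqrt d$. Let $j_*\ge2$ be an integer with $2^{j_*}\ge A_d^k$. For $m\le k$, call $(x_1,\dots,x_m)\in(Q^*)^m$ *separated* if
$$\prod_{l\ne i}\min(1,\|x_i-x_l\|)\ge A_d^k2^{-j_*}\quad\text{for every }i.$$
Single points are separated, and so are subconfigurations of separated configurations. The integral of $\min(1,\|z\|)^{-d+1/j_*}$ over a fixed bounded set is at most $Cj_*$. Markov's inequality with exponent $d-1/j_*$ therefore gives
$$\operatorname{vol}\{\text{configurations in }(Q^*)^m\text{ that are not separated}\}\le Cj_*^k2^{-j_*d}.\tag{10.6}$$

**Lemma 10.3.** *Fix $k$ and $\eta_0\in(0,1/2)$. There is a signed measure $\nu$, of total variation $\|\nu\|\le Cj_*^k2^{j_*}$, on triples $(w,\lambda,u)$ of functions on $Q^*$ with the following properties. We have $|w-1|\le\eta_0$ and $|\lambda|\le2$, and $u$ belongs to a finite set, independent of $j_*$, of smooth functions supported in the interior of $Q^*$. For all $m\le k$ and $i,j\le m$,*
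$$\int\lambda(x_i)\,u(x_j)\prod_{l=1}^mw(x_l)\,d\nu=\mathbf 1_{i=j}\mathbf 1_Q(x_i)\,\pi_i,\tag{10.7}$$
*where $\pi_i=\pi_i(x_1,\dots,x_m)\in[0,1]$ equals one on separated configurations.*

*Proof.* Choose a smooth $\zeta\ge0$, supported in $[A_d/4,A_d]$, with $\sum_{j\ge0}\zeta(2^jt)=1$ for $0<t\le A_d/2$. Put
$$K_j(z)=\zeta(2^j\|z\|)\,z/\|z\|^2=2^jK_0(2^jz).$$
Let $\chi$ be smooth, equal to one on $Q$ and supported in the interior of $Q^*$. Define
$$V_m(z;x_1,\dots,x_m)=\chi(z)\mathbf 1_Q(x_1)\sum_{j_2+\dots+j_m\le j_*}\ \prod_{l=2}^m(z-x_l)^\top K_{j_l}(x_1-x_l),$$
where the sum is one if $m=1$. This function is symmetric in $x_2,\dots,x_m$ and vanishes at $z=x_2,\dots,x_m$. At $z=x_1$ it equals $\mathbf 1_Q(x_1)\pi_1$, with
$$\pi_1=\sum_{j_2+\dots+j_m\le j_*}\ \prod_{l=2}^m\zeta\big(2^{j_l}\|x_1-x_l\|\big)\in[0,1].$$
A nonzero product requires $2^{j_l}\le A_d/\|x_1-x_l\|$ for each $l$. On separated configurations the restriction on the indices is therefore void, and $\pi_1=1$.

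By Fourier inversion, each coordinate of $K_j(x_1-x_l)$ is an integral of products of a unimodular function of $x_1$ and one of $x_l$, against a measure of total variation at most $C2^j$. Expanding the products in $V_m$ and separating real and imaginary parts gives
$$V_m=\int u(z)\,a_1(x_1)\cdots a_m(x_m)\,d\nu_m,\qquad\|\nu_m\|\le Cj_*^k2^{j_*}.$$
Here the $a_l$ are real with $|a_l|\le1$, and $u$ is $\chi$ times a monomial of degree less than $k$.

For $t\in\mathbb R^m$ near $(1,0,\dots,0)$, put $w_t=t_1(1+\sum_{l\ge2}t_la_l)$ and $\lambda_t=a_1/w_t$. For any $1\le m'\le k$,
$$\lambda_t(x_1)\prod_{l=1}^{m'}w_t(x_l)=a_1(x_1)\prod_{l=2}^{m'}w_t(x_l)$$
is a polynomial in $t$ of degree less than $k$ in each variable. Its coefficient of $t_1^{m-1}t_2\cdots t_m$ vanishes if $m'\ne m$. If $m'=m$, this coefficient is $(m-1)!$ times the symmetrization of $\prod_la_l(x_l)$ in $x_2,\dots,x_m$.

The coefficient is a fixed linear combination of the values of the polynomial on a finite grid. We take the grid so close to $(1,0,\dots,0)$ that $|w_t-1|\le\eta_0$. Form the product of this combination with $\nu_m/(m-1)!$, map it to $(w_t,\lambda_t,u)$, and sum over $m\le k$. The resulting measure satisfies (10.7) for $i=1$, and hence for all $i$ by relabelling. □

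*Lower bound in Theorem 5.1(iv). Step 1: Scales.* Fix a small $\eta\in(0,1)$; constants may now depend on $\eta$. Define $\varepsilon,h_1,r,j_*$ by
$$\varepsilon=n^{-\eta},\qquad nh_1^d=\varepsilon,\qquad r^{2+d/\alpha+d}=n^{-1-\beta}\varepsilon^{4d+\beta},\qquad2^{j_*}\asymp\varepsilon^4h_1^\beta/r.$$
By (9.2), $2^{j_*}$ grows like a positive power of $n$ if $\eta$ is small. In particular $r\le\varepsilon h_1^\beta$. Let $s$ be a single bump of height $r$ and width $h=C_*r^{1/\alpha}$. For small $\eta$ we have $h\ge h_1$, again by (9.2). The definitions give
$$nh^dr^22^{-j_*d}\asymp1.\tag{10.8}$$

Choose $k>5/\eta$ with $nr^k\to0$. Then choose $\eta_0$ so small that all products of at most $4^d(k+1)$ numbers from $[1-\eta_0,1+\eta_0]$ exceed $3/4$, and all ratios of two such products lie in $[\ell_-,\ell_+]$.

*Step 2: Priors.* Cover the support of $s$ by at most $Ch^d/h_1^d$ disjoint grid cubes $Q$ of side $h_1$; their number is at most $n^2$. Transfer Lemma 10.3 to each cube by scaling, and extend $w$ by one and $\lambda,u$ by zero outside $Q^*$.

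Let $\mathsf d$ be the signed measure on $\{0,\dots,k\}$ with $\int P\,d\mathsf d=P'(0)$ for all polynomials of degree at most $k$. A *mark* of $Q$ is a tuple $e=(Q,w,\lambda,u,t,t')$. On these marks define
$$\nu_Q=r\varepsilon^{-2}h_1^{-\beta}\ \nu\otimes\mathsf d\otimes\mathsf d.$$
This measure has total mass zero, and $\|\nu_Q\|\le C\varepsilon^2j_*^k\le\varepsilon$. Let $\Pi_\tau$ be the law of a Poisson process of marks with intensity $\sum_Q\{(1-\tau)\nu_Q^++\tau\nu_Q^-\}$.

For a finite collection $\omega$ of marks, put
$$\ell_\omega=\prod_{e\in\omega}w,\qquad\lambda_\omega=\varepsilon\,\frac sr\sum_{e\in\omega}t\lambda,\qquad u_\omega=\varepsilon h_1^\beta\sum_{e\in\omega}t'u,$$
$$q^\tau_\omega(x,y)=\ell_\omega(x)\,F^\tau_{s(x)}\big(y;u_\omega(x),\lambda_\omega(x)\big).$$
If no cube has more than $k+1$ marks, then $u_\omega$ and $\lambda_\omega$ are uniformly small and $q^\tau_\omega\asymp f_0$. In that case let $\mathbb Q^\tau_\omega$ be the law of a Poisson process on $I\times\mathbb R$ with intensity $2nq^\tau_\omega$. Otherwise let $\mathbb Q^\tau_\omega$ be a fixed law.

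Call $\omega$ *regular* if no cube has more than $k$ marks. The complement has $\Pi_\tau$-probability at most $n^2\varepsilon^{k+1}$. For regular $\omega$, the derivatives of $u_\omega$ and $s$ of order $i$ are bounded by $C\varepsilon h_1^{\beta-i}$. So both location functions in Lemma 10.2(c) belong to $\mathcal H(\beta)$.

After normalization, $q^0_\omega$ therefore lies in $\Gamma_\theta(\alpha,\beta)$ with $\theta=\theta_0$. The same holds for $q^1_\omega$ with $\theta=\theta_0e^s$, once $F^1-\bar F_s$ is replaced by its symmetrization. This replacement changes the Poisson law by $O(nr^k)=o(1)$ in total variation.

*Step 3: Differentiating the mixture.* Put $\mathbb Q^\tau=\int\mathbb Q^\tau_\omega\,\Pi_\tau(d\omega)$. The intensity of $\Pi_\tau$ is finite, has constant total mass, and has derivative $-\sum_Q\nu_Q$. Differentiating the Poisson series term by term (see also Last and Penrose, 2017, Chapter 19) gives
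$$\partial_\tau\mathbb Q^\tau=\int\Big\{\partial_\tau\mathbb Q^\tau_\omega-\sum_Q\int\mathbb Q^\tau_{\omega+e}\,\nu_Q(de)\Big\}\Pi_\tau(d\omega).\tag{10.9}$$
The measure in braces always has total variation at most $Cn^2$. So the irregular $\omega$ contribute at most $Cn^4\varepsilon^{k+1}=o(1)$.

Fix $\tau$ and a regular $\omega$, and write $q=q^\tau_\omega$. For a given cube $Q$ and its marks $e$, put
$$\dot g=\mathbf 1_Q\,\partial_\tau q/q,\qquad g_e=q^\tau_{\omega+e}/q-1.$$
Both functions vanish outside $Q^*\times\mathbb R$, and $|\dot g|\le Cr$ and $|g_e|\le C$. With sums and products taken over the points $z=(x,y)$ of the process, define
$$S_Q=\sum_z\dot g(z)-2n\int\dot g\,q,\qquad L_e=e^{-2n\int g_eq}\prod_z\big(1+g_e(z)\big),\qquad W_Q=S_Q-\int L_e\,\nu_Q(de).$$
The measure in braces in (10.9) has density $\sum_QW_Q$ with respect to $\mathbb Q^\tau_\omega$. Under this law, $W_Q$ is centred and depends only on the points in $Q^*\times\mathbb R$. Each $Q^*$ meets only boundedly many others. Hence the squared total variation of the measure in braces is at most $C\sum_Q\mathbb EW_Q^2$.

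The Poisson exponential formula gives
$$\mathbb EL_eL_{e'}=\exp\Big(2n\int g_eg_{e'}q\Big),\qquad\mathbb EL_eS_Q=2n\int g_e\dot g\,q,\qquad\mathbb ES_Q^2=2n\int\dot g^2q.$$
Expanding the exponential, and using that $\nu_Q$ has mass zero, we obtain
$$\mathbb EW_Q^2=\sum_{m\ge1}\frac{(2n)^m}{m!}\int\Theta_m^2\,q^{\otimes m},\qquad\Theta_m=\int g_e^{\otimes m}\,\nu_Q(de)-\mathbf 1_{m=1}\,\dot g.\tag{10.10}$$

*Step 4: Cancellation.* Let $m\le k$ and $z_1,\dots,z_m\in Q^*\times\mathbb R$. Expand $\prod_l(1+g_e(z_l))$ in $(t,t')$ to total degree $k$. By Lemma 10.2(b), the remainder is $O(\varepsilon^{k+1})$. Integration against $\mathsf d\otimes\mathsf d$ extracts the coefficient of $tt'$, which is
$$\varepsilon^2h_1^\beta\prod_lw(x_l)\sum_{i,j}\frac{s(x_i)}r\,\lambda(x_i)\,u(x_j)\,\frac{\partial_{\lambda_i}\partial_{u_j}\prod_lF_l}{\prod_lF_l}.$$
Here $F_l=F^\tau_{s(x_l)}(y_l;u_l,\lambda_l)$, evaluated at $u_l=u_\omega(x_l)$ and $\lambda_l=\lambda_\omega(x_l)$.

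By (10.7), only the terms with $i=j$ survive integration against $\nu$. Lemma 10.2(a) then yields
$$\int\prod_{l=1}^m\big(1+g_e(z_l)\big)\,\nu_Q(de)=\sum_{i=1}^m\pi_i\,\dot g(z_i)+O(\varepsilon^{k+1}).\tag{10.11}$$
Apply (10.11) to every subconfiguration in the expansion
$$\prod_{l=1}^mg_e(z_l)=\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}\prod_{l\in S}\big(1+g_e(z_l)\big).$$
If $(x_1,\dots,x_m)$ is separated, all the weights $\pi_i$ equal one. The alternating sum of $\sum_{i\in S}\dot g(z_i)$ equals $\dot g(z_1)$ for $m=1$ and vanishes for $m\ge2$. Thus $|\Theta_m|\le C\varepsilon^{k+1}$ on separated configurations.

On the other configurations we have $m\ge2$, and (10.11) still gives $|\Theta_m|\le C(r+\varepsilon^{k+1})$. For $m>k$ we use $|\Theta_m|\le C^m$. Since $n\int_{Q^*\times\mathbb R}q\le C\varepsilon$, formulas (10.6) and (10.10) give
$$\mathbb EW_Q^2\le C\big(\varepsilon^2r^2j_*^k2^{-j_*d}+\varepsilon^{k+1}\big).$$
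There are at most $Cnh^d/\varepsilon$ cubes, and $j_*\le C\log n$. By (10.8),
$$\sum_Q\mathbb EW_Q^2\le C\big(\varepsilon j_*^k+n\varepsilon^k\big)\to0,$$
uniformly in $\tau$ and in regular $\omega$. Integrating (10.9) over $\tau$ shows that $\|\mathbb Q^1-\mathbb Q^0\|\to0$.

*Step 5: Conclusion.* Condition both priors on regularity, which costs $o(1)$ in total variation. Since $\ell_\omega\ge3/4$, the process has at least $n$ points with probability tending to one, uniformly in $\omega$. A random selection of $n$ of them is then an i.i.d. sample from the normalized intensity.

We have thus constructed two priors on $\Gamma_\theta(\alpha,\beta)$ whose mixtures of $n$-sample laws have total variation distance $o(1)$. Their targets are $\theta_0$ and $\theta_0e^s$, so the minimax risk is at least $cr$. As $\eta>0$ was arbitrarily small, this proves the lower bound $n^{-o(1)}R_n(\alpha,\beta)$. □
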